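# A short proof of mean-square consistency for an estimator of integrated covariance functions

Claude

*Autonomous unpublished manuscript*

Running Title: Consistency for integrated covariance functions

For stationary vector-valued random fields with finite fourth moments and integrable covariances, Pantle, Schmidt and Spodarev proved that a weighted estimator of the integrated covariance functions is mean-square consistent, provided that two integrability conditions on mixed moments hold and the set of lags grows slowly enough. Their theorem is derived here from one identity and one elementary inequality, without a separate analysis of bias and variance. The argument needs fewer assumptions and bounds the stochastic error explicitly. For regular windows, the second integrability condition is superfluous if the lag sets contain a neighbourhood of the origin. For fields induced by Boolean models with convex grains, both conditions follow by a short resampling argument when the dilated grains have square-integrable volume.

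Keywords: Boolean model; consistency; covariance matrix; nonparametric estimation; stationary random field.

## 1 Introduction

Spatial data from materials or tissues are often summarized by the mean vector $\mu$ of a stationary random field $Y=(Y_1,\dots,Y_m)$ on $\mathbb R^d$. Asymptotic tests for $\mu$, based on weighted means over growing windows, involve the matrix

$$\Sigma=\Big(\theta_{ij}\int_{\mathbb R^d}\mathrm{Cov}\big(Y_i(o),Y_j(x)\big)\,dx\Big)_{i,j=1,\dots,m},$$

where the constants $\theta_{ij}$ depend on the weights. An estimator $\widehat\Sigma_n$ is obtained by integrating empirical covariances over a slowly growing set of lags. Its mean-square consistency under two integrability conditions on fourth-order moments is Theorem 1 of Pantle *et al.* (2010), referred to below as PSS. Earlier variants appear in Böhm *et al.* (2004) for indicator fields and in Schmidt and Spodarev (2005) for uniform weights; see also Prause and Steland (2018) for centred $\varphi$-mixing fields on a lattice.

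The theorem of PSS is proved in Section 3.1 under somewhat weaker assumptions. The proof remains a second-moment argument, and it uses the same splitting of the product of the estimated means as PSS. There are two simplifications. First, the estimator is compared with a deterministic truncated integral rather than with its expectation. This removes the lemma on asymptotic unbiasedness on which PSS rely, along with a uniform convergence assumption. Second, each of the three remaining error terms is controlled by the same inequality for weighted means (Lemma 1), which replaces their calculations with fourfold integrals.

The rest of the paper is not needed for this proof. Section 3.2 removes the second integrability condition for regular windows and lag sets containing a neighbourhood of the origin. Section 4 gives a short proof of Theorem 2 of PSS, which verifies the conditions for Boolean models under a second moment assumption on the grains. The subwindow estimators of PSS are not considered.

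## 2 Preliminaries

### 2.1 Basic notations

Write $o$ for the origin of $\mathbb R^d$, $|B|$ for the volume of a Borel set $B$, and $B_r$ for the open ball of radius $r$ about $o$. Put $\check B=-B$ and let $\oplus$ denote Minkowski addition. Integrals without a stated domain extend over $\mathbb R^d$. For a random variable $\xi$, set $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. For matrices, $\|\cdot\|$ is the Frobenius norm. All random fields are jointly measurable.

### 2.2 Weighted means of vector-valued random fields

Let $Y_1,\dots,Y_m$ be jointly stationary with $\mathbb E\,Y_i^4(o)<\infty$. Put $\mu_i=\mathbb E\,Y_i(o)$ and $\mathrm{Cov}_{ij}(x)=\mathrm{Cov}(Y_i(o),Y_j(x))$. Consider bounded Borel sets $W_n$ with $0<|W_n|\to\infty$ and measurable weights $G_{ni}$ that vanish outside $W_n$ and satisfy

$$0\le G_{ni}\le \frac{c_1}{|W_n|},\qquad \int G_{ni}(y)\,dy=1. \tag{1}$$

Define

$$\widehat\mu_{ni}=\int Y_i(y)G_{ni}(y)\,dy,\qquad \Gamma_{nij}(x)=\int G_{ni}(y)G_{nj}(y+x)\,dy .$$

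Notice that $0\le|W_n|\Gamma_{nij}\le c_1$ by (1). For all $i,j$, assume that

$$\lim_{n\to\infty}|W_n|\Gamma_{nij}(x)=\theta_{ij},\qquad x\in\mathbb R^d, \tag{2}$$

and that, for some finite constant $\kappa_0$,

$$\int|\mathrm{Cov}_{ij}(x)|\,dx\le\kappa_0 . \tag{3}$$

The matrix $\Sigma$ has the entries $\sigma_{ij}=\theta_{ij}\int\mathrm{Cov}_{ij}(x)\,dx$.

## 3 The weighted covariance estimator

For each pair $i,j$, let $U_{nij}$, $n\ge1$, be increasing compact sets of positive volume such that

$$\mathrm{Cov}_{ij}=0\ \text{ outside }\ \bigcup_{n}U_{nij},\qquad \lim_{n\to\infty}\frac{|U_{nij}|^2}{|W_n|}=0. \tag{4}$$

The estimator $\widehat\Sigma_n=(\widehat\sigma_{nij})$ is given by

$$\widehat\sigma_{nij}=|W_n|\int_{U_{nij}}\int\big(Y_i(y)Y_j(y+x)-\widehat\mu_{ni}\widehat\mu_{nj}\big)G_{ni}(y)G_{nj}(y+x)\,dy\,dx. \tag{5}$$

This is the estimator (10)–(11) of PSS with the factor $\Gamma_{nij}$ cancelled. Each entry is treated separately below, so one may equally use (5) for $i\le j$ only and complete the matrix by symmetry. We compare $\widehat\sigma_{nij}$ with the number

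$$s_{nij}=\int_{U_{nij}}\mathrm{Cov}_{ij}(x)\,|W_n|\Gamma_{nij}(x)\,dx .$$

### 3.1 Asymptotic properties

The only tool is the following standard bound, which does not require stationarity or centring.

**Lemma 1.** *Let $Z$ be a random field with $\sup_y\mathbb E\,Z^2(y)<\infty$ and $\int|\mathbb E(Z(y)Z(y+u))|\,du\le\kappa$ for all $y$. Then, under* (1),

$$\Big\|\int Z(y)G_{ni}(y)\,dy\Big\|_2\le\sqrt{c_1\kappa/|W_n|}.$$

*Proof.* By Fubini's theorem, the square of the left-hand side equals

$$\int G_{ni}(y)\int\mathbb E\big(Z(y)Z(y+u)\big)\,G_{ni}(y+u)\,du\,dy .$$

The inner weight is at most $c_1/|W_n|$, and the outer weight integrates to one. □

**Theorem 1.** *Suppose that the fourth moments are finite, that* (1)–(4) *hold, and that there are finite constants $\kappa_1,\kappa_2$ such that, for all $n,i,j$,*

$$\int_{U_{nij}}\int_{U_{nij}}\int\big|\mathrm{Cov}\big(Y_i(o)Y_j(x_1),\,Y_i(y)Y_j(x_2+y)\big)\big|\,dy\,dx_1\,dx_2\le\kappa_1|U_{nij}|^2 \tag{6}$$

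*and*

$$\sup_{x}\int\big|\mathbb E\big((Y_i(o)-\mu_i)(Y_i(y)-\mu_i)\,Y_j^2(x)\big)\big|\,dy\le\kappa_2. \tag{7}$$

*Then*

$$\|\widehat\sigma_{nij}-s_{nij}\|_2\le c_1^{3/2}\big(\sqrt{\kappa_1}+\sqrt{\kappa_2}+|\mu_i|\sqrt{\kappa_0}\big)\frac{|U_{nij}|}{\sqrt{|W_n|}}, \tag{8}$$

*and $\lim_{n\to\infty}\mathbb E\,\|\widehat\Sigma_n-\Sigma\|^2=0$.*

*Proof.* Fix $i,j$, omit the index $n$, and write $U=U_{nij}$. Put $\varepsilon=\sqrt{c_1/|W|}$, $a=\int_U|W|\Gamma_{ij}(x)\,dx\le c_1|U|$ and

$$Z(y)=\int_U\big(Y_i(y)Y_j(y+x)-\mathrm{Cov}_{ij}(x)-\mu_i\mu_j\big)\,|W|G_j(y+x)\,dx .$$

Then (5) reads

$$\widehat\sigma_{ij}-s_{ij}=\int Z(y)G_i(y)\,dy-a\,(\widehat\mu_i-\mu_i)\widehat\mu_j-a\,\mu_i(\widehat\mu_j-\mu_j). \tag{9}$$

We apply Lemma 1 to each of the three terms, using stationarity to check its hypothesis.

The integrand defining $Z$ is centred, and $|W|G_j\le c_1$. By (6), the lemma therefore applies to $Z$ with $\kappa=c_1^2\kappa_1|U|^2$, so that

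$$\Big\|\int Z(y)G_i(y)\,dy\Big\|_2\le c_1|U|\sqrt{\kappa_1}\,\varepsilon .$$

For fixed $z$, it applies by (7) to the field $y\mapsto(Y_i(y)-\mu_i)Y_j(z)$ with $\kappa=\kappa_2$. Minkowski's integral inequality then gives

$$\|(\widehat\mu_i-\mu_i)\widehat\mu_j\|_2\le\int\|(\widehat\mu_i-\mu_i)Y_j(z)\|_2\,G_j(z)\,dz\le\sqrt{\kappa_2}\,\varepsilon .$$

By (3), it applies to $Y_j-\mu_j$ with $\kappa=\kappa_0$, so that $\|\widehat\mu_j-\mu_j\|_2\le\sqrt{\kappa_0}\,\varepsilon$.

Inserting these bounds into (9) proves (8), whose right-hand side tends to zero by (4). Finally, (2)–(4) give $s_{nij}\to\sigma_{ij}$ by dominated convergence, with majorant $c_1|\mathrm{Cov}_{ij}|$. □

This contains Theorem 1 of PSS. Condition (6) is their (13), and (7) is the diagonal case $x_1=x_2$ of their (14), namely

$$\sup_{x_1,x_2}\int\big|\mathbb E\big((Y_i(o)-\mu_i)(Y_i(y)-\mu_i)Y_j(x_1)Y_j(x_2)\big)\big|\,dy\le\kappa_2. \tag{10}$$

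Their conditions on the monotonicity and the boundaries of the windows have not been used. Nor has their assumption that the convergence in (2) is uniform on $U_{nij}$.

Identity (9) also explains why no bias lemma is needed. Taking expectations gives $\mathbb E\,\widehat\sigma_{nij}-s_{nij}=-a\,\mathrm{Cov}(\widehat\mu_{ni},\widehat\mu_{nj})$. Centring at $\mathbb E\,\widehat\sigma_{nij}$ introduces this term twice, with opposite signs, and PSS estimate both occurrences. In (9) they have cancelled. For the centred fields of Prause and Steland (2018) no mean is estimated, and the two centrings coincide.

### 3.2 Removing the second integrability condition

Condition (7) served only to control the product of the estimated means. For the usual windows and lag sets, (6) can take over this role. The idea is to bound the square of a mean by products at short lags, as in van der Corput's inequality; see Kuipers and Niederreiter (1974, Chapter 1).

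**Proposition 1.** *Suppose that $|W_n\oplus B_1|=O(|W_n|)$ and that, for some $n_0$, each set $U_{n_0ii}$ contains a neighbourhood of $o$. Then $\mathbb E\,\|\widehat\Sigma_n-\Sigma\|^2\to0$ under the assumptions of Theorem* 1 *without* (7).

*Proof.* Put $D_i=\widehat\mu_{ni}-\mu_i$, so that $\mathbb E\,D_i^2=O(1/|W_n|)$ as above. Since

$$\|D_i\,\widehat\mu_{nj}\|_2\le|\mu_j|\,\|D_i\|_2+\|D_i\|_4\|D_j\|_4,$$

the proof of Theorem 1 goes through once we know that $\mathbb E\,D_i^4=O(1/|W_n|)$ for every $i$.

Fix $i$ and put $U_0=U_{n_0ii}$. Choose $B=B_r$ with $r\le1$ and $B_{2r}\subseteq U_0$. The function $I(z)=\int_{B+z}Y_i(y)G_{ni}(y)\,dy$ vanishes outside $W_n\oplus B$ and has integral $|B|\widehat\mu_{ni}$. By the Cauchy–Schwarz inequality,

$$\widehat\mu_{ni}^2\le T:=\frac{|W_n\oplus B|}{|B|^2}\int I^2(z)\,dz=\int\Big(\int_{U_0}Y_i(y)Y_i(y+x)\varphi(y,x)\,dx\Big)G_{ni}(y)\,dy,$$

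where $\varphi(y,x)=|W_n\oplus B|\,|B|^{-2}\,|B\cap(B+x)|\,G_{ni}(y+x)$.

The function $\varphi$ is bounded uniformly in $n$. Hence $\mathbb E\,T=O(1)$. Moreover, Lemma 1 and (6) at the index $n_0$ yield $\mathrm{Var}\,T=O(1/|W_n|)$, exactly as for the first term of (9).

For a constant $b$ independent of $n$, we now have $D_i^2\le2T+2\mu_i^2\le2|T-\mathbb E\,T|+b$. Thus either $D_i^2\le2b$ or $D_i^2\le4|T-\mathbb E\,T|$. In both cases

$$D_i^4\le2b\,D_i^2+16\,(T-\mathbb E\,T)^2 ,$$

and taking expectations completes the proof. □

The assumption on the windows follows from the condition $|\partial W_n\oplus B_1|/|W_n|\to0$ imposed in PSS.

## 4 Random fields associated with the Boolean model

### 4.1 Boolean model and associated random fields

Let $\mathcal K$ be the family of non-empty compact convex sets. Let $M_0$ be a random element of $\mathcal K$ with $\mathbb E|M_0\oplus\check K|<\infty$ for all $K\in\mathcal K$. For $\lambda\in(0,\infty)$, let $\Psi$ be the Poisson process on $\mathcal K$ with intensity measure

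$$\Lambda(A)=\lambda\,\mathbb E\int\mathbf 1(M_0+z\in A)\,dz .$$

The union $\Xi$ of its particles is the Boolean model. Write $\Psi_A$ for the restriction of $\Psi$ to $A$.

Choose $K_1,\dots,K_m\in\mathcal K$ and measurable additive functionals $f_1,\dots,f_m$ on the convex ring, with $f_i(\emptyset)=0$. Assume that $|f_i|\le c<\infty$ on the compact convex subsets of $K_i$, and define

$$Y_i(x)=f_i\big((\Xi-x)\cap K_i\big).$$

This variable depends only on the particles in $A_i(x)=\{L\in\mathcal K:L\cap(K_i+x)\ne\emptyset\}$. By inclusion–exclusion, every configuration satisfies

$$|Y_i(x)|\le c\,2^{\Psi(A_i(x))}. \tag{11}$$

We have $M_0+z\in A_i(x)$ exactly when $z\in(K_i+x)\oplus\check M_0$, a set of volume $v_i=|M_0\oplus\check K_i|$. Fubini's theorem therefore gives, for all $x,x'$,

$$\Lambda(A_i(x))=\lambda\,\mathbb E\,v_i,\qquad\int\Lambda\big(A_i(x)\cap A_j(x'+y)\big)\,dy=\lambda\,\mathbb E(v_iv_j). \tag{12}$$

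In particular, all moments of $Y_i(x)$ are finite.

### 4.2 Integrability of mixed moments

The reduction to the particles shared by two functionals, and the integral in (12), come from Pantle *et al.* (2006, Lemma 4.1) and PSS. Instead of decomposing the functionals, we resample the shared particles, a device familiar from the Efron–Stein inequality (Efron and Stein, 1981). Related covariance bounds are obtained from the Fock space representation in Last and Penrose (2011) and Hug *et al.* (2016).

**Lemma 2.** *Let $\Lambda(A\cup A')<\infty$, $b>0$ and $t\ge1$. Let $F,H$ be measurable functions of finite configurations, bounded in absolute value by $b\,t^k$ on configurations of $k$ particles. Then*

$$\big|\mathrm{Cov}\big(F(\Psi_A),H(\Psi_{A'})\big)\big|\le4b^2t^2e^{2(t^2-1)\Lambda(A\cup A')}\,\Lambda(A\cap A').$$

*Proof.* Let $\Psi'$ be an independent copy of $\Psi$, and put $\Psi^*=\Psi_{A'\setminus A}+\Psi'_{A\cap A'}$. This process has the law of $\Psi_{A'}$ and is independent of $\Psi_A$. Hence the covariance equals

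$$\mathbb E\big[F(\Psi_A)\big(H(\Psi_{A'})-H(\Psi^*)\big)\big].$$

Let $N$ and $N'$ count the particles of $\Psi+\Psi'$ in $A\cap A'$ and in $A\triangle A'$, respectively. The difference above vanishes if $N=0$, so the covariance is at most $2b^2\,\mathbb E\big(Nt^{2(N+N')}\big)$ in absolute value. This is the stated bound, because $N$ and $N'$ are independent Poisson variables with means $2\Lambda(A\cap A')$ and $2\Lambda(A\triangle A')$. □

**Theorem 2.** *If $\mathbb E|M_0\oplus\check K_i|^2<\infty$ for all $i$, then* (3) *and* (10) *hold, and*

$$\sup_{x_1,x_2}\int\big|\mathrm{Cov}\big(Y_i(o)Y_j(x_1),\,Y_i(y)Y_j(x_2+y)\big)\big|\,dy<\infty. \tag{13}$$

*Consequently, $\widehat\Sigma_n$ is mean-square consistent for any weights and lag sets satisfying* (1), (2) *and* (4).

*Proof.* The integrands in (3), (10) and (13) have the form $|\mathrm{Cov}(F,H_y)|$. Here $F$ is a product of at most three factors $Y_k(x)$ or $Y_k(x)-\mu_k$, and $H_y$ is a product of at most two factors $Y_l(x'+y)$, with the points $x,x'$ independent of $y$. For (10), take $F=(Y_i(o)-\mu_i)Y_j(x_1)Y_j(x_2)$ and $H_y=Y_i(y)$.

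Let $A$ and $A'_y$ be the unions of the corresponding sets $A_k(x)$ and $A_l(x'+y)$. By (11), Lemma 2 applies with $t=8$ and $b=(1+c+\max_k|\mu_k|)^3$. Since $\Lambda(A\cup A'_y)\le5\lambda\max_k\mathbb E\,v_k$, we get $|\mathrm{Cov}(F,H_y)|\le C\,\Lambda(A\cap A'_y)$ with $C$ independent of all the points. By subadditivity and (12),

$$\int|\mathrm{Cov}(F,H_y)|\,dy\le6\,C\lambda\max_{k,l}\mathbb E(v_kv_l)<\infty .$$

As (13) implies (6) and (10) implies (7), the last assertion follows from Theorem 1. □
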